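# A Direct Regret Proof for the Hierarchical Regularization Cascade

Claude

*Autonomous unpublished manuscript*

## Abstract

When online learners are arranged in a cascade, each level must pay for the errors of the levels before it. Zweig and Weinshall bounded the resulting regret by $A\sqrt T+B(T+1)^{3/4}$, relying on two results from the duality-based analysis of regularized dual averaging. We prove this bound, with the same constants, from a single telescoping sum and with no imported regret theorem. The original statement assumes a lower bound on the regret, which we take in the form that the original proof uses. We also show that this reading is needed. If the assumption is placed on the cascade regret, as printed, then for strongly convex regularizers the exact worst-case rate at level $l$ is $T^{1-2^{-l}}$ for $l\ge2$, and the bound fails from the third level on.

## 1. Introduction

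Related classification tasks can share features at several scales. The cascade of (Zweig & Weinshall, 2013) exploits this by building a classifier as a sum of differently regularized components, each trained to correct the sum of its predecessors. In the online version every component is updated by regularized dual averaging (Nesterov, 2009; Xiao, 2010). Their Theorem 1 compares this procedure with the cascade fitted in hindsight.

The original proof, the only one we know, splits the regret of a level into its own learning error and the displacement of the earlier levels. It bounds the first part by Corollary 2(a) of (Xiao, 2010) and the second by Theorem 1(b) of the same paper. Most of the work lies in these two results, which are obtained from conjugate functions, their smoothness, and a duality gap sequence.

Primal analyses of dual averaging are also known (Saha et al., 2012; Bubeck, 2015; McMahan, 2017; Orabona, 2019). They descend from the be-the-leader argument of (Kalai & Vempala, 2005). We borrow their device of telescoping the minimum of the update objective. As in the regret equality of (Orabona, 2019, Chapter 7), we keep the final gap between this minimum and the value at the comparator. The resulting inequality is essentially Xiao's Theorem 1(b), and the split of the regret is that of Zweig and Weinshall.

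Our main contribution is a short and complete proof of the cascade bound, in which one elementary inequality controls both parts of the regret. A second contribution is to determine which readings of the hypothesis make the bound true. Section 2 fixes the setting and Section 3 states the results. The whole proof of the bound is in Appendix A. Appendix B concerns only the other readings.

## 2. Online cascade

**Notations** Parameters lie in a finite-dimensional Euclidean space (matrices carry the Frobenius norm), and $h(w)=\frac12\|w\|^2$. The loss $f_t$ of round $t$ is real-valued and convex. The regularizer $\psi^k$ of level $k$ is closed and convex, has convexity parameter $\sigma\ge0$, and satisfies $\psi^k\ge\psi^k(0)=0$. This includes the sparse group penalties of the original paper,

$$\phi^k\big((1-\lambda^k)\|w\|_{1,2}+\lambda^k\|w\|_1\big),\tag{1}$$

with or without an added term $\sigma h(w)$.

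We write $x_t^k$ for the component used by level $k$ in round $t$, and $u^k$ for its comparator. These are $\hat{\mathbf W}_t^k$ and $\hat{\mathbf W}_*^k$ in the original paper. Their partial sums are $W_t^l=\sum_{k\le l}x_t^k$ and $W_*^l=\sum_{k\le l}u^k$. For a horizon $T$, the comparators are fitted level by level:

$$u^k\in\operatorname*{argmin}_w\sum_{t=1}^T\big(f_t(W_*^{k-1}+w)+\psi^k(w)\big).$$

**Algorithm 1** The online cascade of (Zweig & Weinshall, 2013)

Input: $\gamma>0$ and the regularizers. Initialization: $x_1^k=0$ for all $k$.

For $t=1,2,\dots$ and for each level $k$:

1. Choose $U_t^k\in\partial f_t(W_t^k)$.
2. Let $x_{t+1}^k$ minimize
$$F_t^k(w)=\sum_{s=1}^t\big(\langle U_s^k,w\rangle+\psi^k(w)\big)+\gamma\sqrt t\,h(w).$$

We index time as in (Xiao, 2010), so that a component is chosen before its loss is seen. The indexing of the original pseudocode is covered at the end of Appendix A.

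## 3. Regret analysis

The quantity to be bounded is the *cascade regret*

$$R_t^l=\sum_{s=1}^t\big(f_s(W_s^l)+\psi^l(x_s^l)-f_s(W_*^l)-\psi^l(u^l)\big).$$

Each level also has an *ordinary regret*, measured on the losses that it actually receives:

$$r_t^l=\sum_{s=1}^t\big(f_s(W_s^l)+\psi^l(x_s^l)-f_s(W_s^{l-1}+u^l)-\psi^l(u^l)\big).$$

The two coincide at level 1. Unless stated otherwise, the comparators are those of horizon $T$ for every $t$.

### 3.1. Main bound

**Theorem 1.** *Let $\|U_t^k\|\le G$ and $h(u^k)\le D^2$ for all $t,k$, and put $A=\gamma D^2+G^2/\gamma$. Let $M>1$ satisfy*

$$r_t^k\ge-(M-1)A\sqrt t\qquad(k<l,\ t\le T).\tag{2}$$

*Then*

$$R_T^l\le A\sqrt T+B(T+1)^{3/4},\qquad B=\frac43(l-1)G\sqrt{\frac{2MA}{\sigma}}.\tag{3}$$

*When $\sigma=0$, we read $B=0$ for $l=1$ and $B=\infty$ for $l>1$.*

*Proof.* See Appendix A. □

### 3.2. The lower-bound assumption

The original statement assumes $R_T^l\ge-(M-1)A\sqrt T$, without specifying the range of $T$ and $l$. (We take the sign from equation (8) of that paper, since its constant $C$ has a misprinted sign.) The original proof inserts this assumption into Xiao's distance estimate at every round $t\le T$ and every level $k<l$. The regret in that estimate is the ordinary regret $r_t^k$. Thus (2) is the assumption that the original proof uses.

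For $l\le2$ it makes no difference whether (2) is written with $r$ or with $R$. For deeper levels it does.

**Theorem 2.** *Fix $l\ge2$.*

*(a) If $\sigma>0$ and the hypotheses of Theorem 1 hold with $R_t^k$ in place of $r_t^k$, then $R_T^l=O(T^{1-2^{-l}})$. The constant depends only on $l,G,D,\gamma,\sigma,M$.*

*(b) There are $G,D,\gamma,\sigma,c>0$, $M>1$, and regularizers of the form (1) plus $\sigma h$, all depending only on $l$, with the following property. For every large even $T$, some sequence of hinge losses obeys the bounds $G$ and $D$ and satisfies*

$$R_t^k\ge-(M-1)A\sqrt t\quad(k\le l,\ t\ge1),\qquad R_T^l\ge c\,T^{1-2^{-l}}.$$

*The first inequality holds whether its comparators are fitted at horizon $T$ or at horizon $t$.*

*Proof.* See Appendix B. □

### 3.3. Discussion

We do not prove (3) for $l\ge3$ and $\sigma>0$ under an assumption on the cascade regret alone, because Theorem 2(b) shows that this statement is false. By Theorem 2(a), the regret is still sublinear when that assumption holds at all rounds and levels. Assuming it only at the final round is insufficient even for $l=2$ (see the end of Appendix B).

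The penalties (1) by themselves have $\sigma=0$. For them the original bound is finite only at level 1, where (2) is empty. Theorem 1 therefore covers this case under every reading.

## 4. Summary

One telescoping sum bounds both the regret of a level and its distance from the comparator. Adding up the distances gives the bound of Zweig and Weinshall with its original constants. The exponent $3/4$ holds at every depth when the lower bound is assumed on the ordinary regrets. It becomes $1-2^{-l}$ when the lower bound is assumed on the cascade regrets.

## Appendix

## A. Proof of Theorem 1

*Proof.* Put $d_t^k=\|x_t^k-u^k\|$ and

$$\Lambda_t^k=\sum_{s=1}^t\big(\langle U_s^k,x_s^k-u^k\rangle+\psi^k(x_s^k)-\psi^k(u^k)\big).$$

The subgradient inequality and Cauchy–Schwarz give

$$r_t^k\le\Lambda_t^k,\qquad R_t^k\le\Lambda_t^k+G\sum_{i<k}\sum_{s=1}^td_s^i.\tag{4}$$

**One level.** Fix a level and drop its superscript. Set $\beta_t=\gamma\sqrt{\max(t,1)}$ and $F_0=\beta_0h$. For every $t\ge0$, the function $F_t$ is $(\sigma t+\beta_t)$-strongly convex with minimizer $x_{t+1}$, so

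$$F_t(w)\ge F_t(x_{t+1})+\tfrac12(\sigma t+\beta_t)\|w-x_{t+1}\|^2.\tag{5}$$

Use $\beta_s\ge\beta_{s-1}$, then (5), and then complete the square:

$$\begin{aligned}
F_s(x_{s+1})-F_{s-1}(x_s)
&\ge\langle U_s,x_{s+1}\rangle+\psi(x_{s+1})+\tfrac12\beta_{s-1}\|x_{s+1}-x_s\|^2\\
&\ge\langle U_s,x_s\rangle+\psi(x_{s+1})-\frac{G^2}{2\beta_{s-1}}.
\end{aligned}$$

Sum over $s\le t$. Since $F_0(x_1)=\psi(x_1)=0\le\psi(x_{t+1})$ and $\sum_{s=1}^t1/\beta_{s-1}\le2\sqrt t/\gamma$,

$$F_t(x_{t+1})\ge\sum_{s=1}^t\big(\langle U_s,x_s\rangle+\psi(x_s)\big)-\frac{G^2}{\gamma}\sqrt t.$$

Substituting this into (5) at $w=u$ yields

$$\boxed{\ \Lambda_t+\tfrac12\sigma t\,d_{t+1}^2\le A\sqrt t.\ }\tag{6}$$

Together with (4), this settles $l=1$. We may now assume $\sigma>0$.

**Summing the distances.** Let $Q=\sqrt{2MA/\sigma}$, and consider a level $k<l$. By (2), (4) and (6),

$$d_{t+1}\le Qt^{-1/4}\qquad(1\le t\le T).$$

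To include the first round, write $x=x_{T+1}$. Strong convexity gives $\psi\ge\sigma h$, so (5) at $w=0$ implies $0\ge-TG\|x\|+\sigma T\|x\|^2$. Hence $\|x\|\le G/\sigma$. Also $G\|u\|\le\gamma h(u)+G^2/(2\gamma)\le A$, and therefore

$$d_1-d_{T+1}\le\min(\|u\|,\|x\|)\le\sqrt{G\|u\|/\sigma}\le Q/\sqrt2.$$

Using $1/\sqrt2<\int_0^{1/2}s^{-1/4}ds$ and the convexity of $s^{-1/4}$, we obtain

$$\sum_{t=1}^Td_t\le Q\Big(\frac1{\sqrt2}+\sum_{t=1}^Tt^{-1/4}\Big)\le Q\int_0^{T+1/2}s^{-1/4}ds\le\frac43Q(T+1)^{3/4}.$$

Insert this into (4) for each of the $l-1$ earlier levels, and bound $\Lambda_T^l$ by (6). This gives (3). □

**Indexing** The original pseudocode gives the label $t$, rather than $t+1$, to the minimizer of $F_t$. If this is taken literally, with $x_0=0$ and $U_t^k\in\partial f_t(W_t^k)$ as in the original proof, the argument shortens. Minimality alone gives $F_s(x_s)-F_{s-1}(x_{s-1})\ge\langle U_s,x_s\rangle+\psi(x_s)$. Thus (6) holds with $d_t$ in place of $d_{t+1}$, and (3) follows by summing $d_t\le Qt^{-1/4}$.

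## B. Proof of Theorem 2

### B.1. Upper bound

Let $E_t^k=G\sum_{i<k}\sum_{s\le t}d_s^i$. The hypothesis, (4) and (6) give

$$\tfrac12\sigma t\,(d_{t+1}^k)^2\le MA\sqrt t+E_t^k\qquad(k<l,\ t\le T).$$

We show by induction on $k\le l$ that $E_t^k=O(t^{1-2^{-k}})$ for $t\le T$, starting from $E_t^1=0$. If this holds at a level $k<l$, the display gives $d_{t+1}^k=O(t^{-2^{-k-1}})$. Since $d_1^k\le\sqrt2D$, summation proves the claim at level $k+1$. Finally, $R_T^l\le A\sqrt T+E_T^l$. □

### B.2. Lower bound

Implied constants depend only on $l$, and vector inequalities are coordinatewise. We first use linear losses $f_t(w)=-\langle a_t,w\rangle$ on $\mathbb R^{l-1}$.

**Construction** Take $\gamma=\sigma=1$ and $\psi^k(w)=(l+1-k)\|w\|_1+h(w)$. For a single task the two norms in (1) coincide, so these regularizers have the required form.

Let $\delta_j=T^{-2^{-j-1}}$ for $j\ge0$, so that $\delta_0=T^{-1/2}$ and $\delta_j^2=\delta_{j-1}$. Put $\delta=(\delta_1,\dots,\delta_{l-1})$ and $b_j=l+2-j$, and set

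$$a_t=\begin{cases}b-\delta,&t\le T/2,\\ b+\delta,&T/2<t\le T,\\ b,&t>T.\end{cases}$$

Every entry of $a_t$ is at least 1. The mean of $a_1,\dots,a_t$ is $b-\theta_t\delta$, where $\theta_t=\min\{1,(T/t-1)_+\}$ is nonincreasing.

Let $p_s^k(w)=\psi^k(w)-\langle a_s,w\rangle$. By soft thresholding, the minimizer $y_t^k$ of $\sum_{s\le t}p_s^k$ has coordinates

$$y_{t,j}^k=\begin{cases}k+1-j-\theta_t\delta_j,&j\le k,\\0,&j>k.\end{cases}$$

As the losses are linear, $y_t^k$ is the comparator for horizon $t$. In particular, $u^k=y_t^k$ for all $t\ge T$. The iterates are $x_{t+1}^k=y_t^k/(1+t^{-1/2})$. Setting $y_0^k=0$, we have

$$0\le x_s^k\le y_s^k\le y_t^k\le u^k\quad(s\le t),\qquad\|x_s^k-y_{s-1}^k\|=O(s^{-1/2}).\tag{7}$$

These relations also hold under the literal indexing of Appendix A, because $\theta_{s-1}-\theta_s=O(1/s)$ for $s\ge2$. All the vectors above are bounded in terms of $l$, which supplies $G$ and $D$.

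Against any comparators $w^1,\dots,w^k$, the cascade regret equals

$$\sum_{s\le t}\big(p_s^k(x_s^k)-p_s^k(w^k)\big)+\sum_{i<k}\sum_{s\le t}\langle a_s,w^i-x_s^i\rangle.\tag{8}$$

**Comparators of horizon $t$** Take $w^i=y_t^i$. Evaluation at $y_{t-1}^k$ shows that

$$\min\sum_{s\le t}p_s^k\le\min\sum_{s<t}p_s^k+p_t^k(y_{t-1}^k).$$

Iterate this inequality. Since the $p_s^k$ are uniformly Lipschitz on bounded sets, (7) gives

$$\sum_{s\le t}p_s^k(y_t^k)\le\sum_{s\le t}p_s^k(y_{s-1}^k)\le\sum_{s\le t}p_s^k(x_s^k)+O(\sqrt t).$$

Thus the first sum in (8) is at least $-O(\sqrt t)$. The second is nonnegative by (7).

**Comparators of horizon $T$** Take $w^i=u^i$. Only $t\le T$ remains to be considered. On nonnegative vectors supported on the coordinates $j\le k$, the function $\sum_{s\le t}p_s^k$ equals a constant plus $\frac t2\|w-y_t^k\|^2$. Replacing $y_t^k$ by $u^k$ therefore lowers the first sum in (8) by

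$$\frac t2\|u^k-y_t^k\|^2\le\frac t2\theta_t^2(\delta_0+\dots+\delta_{k-1}).$$

All terms of the second sum are nonnegative. For $k\ge2$, keep those with $i=k-1$ and $s\le\min(t,T/2)$. There are at least $t/2$ of them, and by (7) each is at least $\delta_1+\dots+\delta_{k-1}$. Since $t\delta_0\le\sqrt t$, for every $k\le l$ we obtain

$$R_t^k\ge\frac t2(1-\theta_t^2)\sum_{j=1}^{k-1}\delta_j-O(\sqrt t).$$

Both kinds of comparators thus give regret at least $-O(\sqrt t)$, which fixes $M$ independently of $T$. At $t=T$ we have $\theta_T=0$, so

$$R_T^l\ge\tfrac12T^{1-2^{-l}}-O(\sqrt T).$$

**Hinge losses** Choose $K$, depending only on $l$, larger than every $\langle a_s,w\rangle$ with $0\le w\le W_*^l$. Replace $f_t$ by $\max(0,1-\langle a_t,w\rangle/K)$, and divide $\psi^k$, $\gamma$ and $\sigma$ by $K$.

Every partial sum of the iterates or comparators above lies in the region where all these hinges are positive. By induction on $t$, the iterates are unchanged. The comparators are also unchanged, since each hinge objective dominates its affine counterpart and agrees with it at the latter's unique minimizer. All regrets are therefore divided by $K$, which proves (b). □

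**The final round alone** In the same construction take $l=2$ and $\delta_1=1$. The regrets against the comparators of horizon $t$ are still at least $-O(\sqrt t)$, for every $t$ and at both levels. At $t=T$, however, the second sum in (8) is at least $T/2$ for $k=2$, so $R_T^2\ge T/2-O(\sqrt T)$ before rescaling. Hence the lower-bound assumption must cover the earlier rounds with the comparator held fixed, as (2) does.
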